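\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bt}{\boldsymbol{\theta}}

\begin{document}

\title{On the posterior propriety of the Rician distribution:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rician distribution is a standard model for the amplitude of a noisy signal, and its usual objective priors are improper. Achire, Ramos and Ramos gave conditions, in terms of the power-law exponents of the prior, for the posterior to be proper or improper. In this paper, we give a short proof of their theorem. The inequality $I_0(y)\leq e^y$ and one linear substitution bound the normalizing constant by a product of two elementary integrals. No partition of the parameter space and no asymptotic formula for a special function is needed. The inequality $I_0(y)\geq 1$ gives a matching lower bound, and hence the exact sample size from which the posterior is proper. As an application, two distinct observations suffice for the Jeffreys prior and for every power prior with a positive hyperparameter.
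\end{abstract}

\noindent\textbf{Keywords:} Improper prior; posterior moments; posterior propriety; Rician distribution.

\section{Introduction}

Take a point of the plane at distance $\eta>0$ from the origin, and add to its two coordinates independent centered Gaussian errors with standard deviation $\alpha>0$. The length of the resulting vector follows the Rician distribution \cite{rice}, which is used for magnetic resonance images and for fading radio channels. Its density is
\begin{equation}\label{dens}
f(x;\eta,\alpha)=\frac{x}{\alpha^2}\exp\left(-\frac{x^2+\eta^2}{2\alpha^2}\right)I_0\left(\frac{\eta x}{\alpha^2}\right),\qquad x>0,
\end{equation}
where $I_\nu$ denotes the modified Bessel function of the first kind, so that
\begin{equation}\label{series}
I_0(y)=\sum_{m=0}^{\infty}\left(\frac{(y/2)^m}{m!}\right)^2 .
\end{equation}

On the frequentist side, Talukdar and Lawing \cite{talukdar} studied moment and maximum likelihood estimators, and Carobbi and Cati \cite{carobbi} treated the existence and uniqueness of the latter. On the Bayesian side, Lauwers et al.\ \cite{lauwers} proposed a family of power priors. These priors are improper, as is the Jeffreys prior \cite{jeffreys}, so one has to check that the posterior can be normalized. For checks of this kind in other models, see Northrop and Attalides \cite{northrop} and Ramos et al.\ \cite{ramos}.

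For the Rician model, the question was addressed by Achire, Ramos and Ramos \cite[Theorem 3.4]{achire}, whose proof is the only earlier one known to us. To establish propriety, they pass to the variable $\beta=\eta/\alpha^2$, divide the parameter space into three regions, and use the fact that $I_0(y)$ has order $e^y/\sqrt{y}$ for large $y$. The factor $1/\sqrt{y}$ produces a singular term $\eta^{-n/2}$, which they then control through the asymptotics of the incomplete gamma function.

In this paper, we show that the factor $1/\sqrt{y}$ can be discarded, and the case analysis with it. The likelihood is at most a constant times $\alpha^{-2n}\exp\{-c(1+\eta)^2/\alpha^2\}$ on the whole parameter space, and measuring $\alpha$ in units of $1+\eta$ separates the variables. A lower bound of the same form also holds, so the argument improves the sufficient condition of \cite{achire} to a necessary and sufficient one.

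The ingredients are not new. The inequalities $1\leq I_0(y)\leq e^y$ are classical. The proof in \cite{achire} already uses the first of them and completes the square in the exponent, and our argument for impropriety at $\eta=0$ is essentially the one given there. Quadratic lower bounds for the Rician negative log-likelihood appear, for a fixed noise level, in image denoising \cite[Section 2.3]{martin}. Rescaling the standard deviation is the textbook route to the Student posterior of a normal mean \cite[Chapter 2]{box}. Our contribution is the observation that these steps alone prove the whole theorem, in a sharp form.

The paper proceeds as follows. Section 2 recalls the likelihood. Section 3 states the main theorem and derives a criterion for posterior moments. Section 4 applies these results to the power and Jeffreys priors, and Section 5 concludes. Appendix A contains the proof of the main theorem.

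\section{Classical Approach}

From the classical theory we need only the likelihood. For independent observations $\bx=(x_1,\ldots,x_n)$ from (\ref{dens}), with $n\geq 1$ and all $x_i>0$, it is
\begin{equation}\label{lik}
L(\alpha,\eta|\bx)=\frac{P}{\alpha^{2n}}\exp\left(-\sum_{i=1}^n\frac{x_i^2+\eta^2}{2\alpha^2}\right)\prod_{i=1}^n I_0\left(\frac{\eta x_i}{\alpha^2}\right),
\qquad P=\prod_{i=1}^n x_i .
\end{equation}
By (\ref{series}), this expression is positive and continuous for $\alpha>0$ and $\eta\geq 0$.

\section{Bayesian Analysis}

Write $\bt=(\alpha,\eta)$. A measurable prior density $\pi(\bt)$ leads to the posterior
\begin{equation}\label{post}
p(\bt|\bx)=\frac{\pi(\bt)L(\alpha,\eta|\bx)}{d(\bx)},
\qquad
d(\bx)=\int_0^\infty\!\!\int_0^\infty \pi(\bt)L(\alpha,\eta|\bx)\,d\alpha\,d\eta ,
\end{equation}
which is called proper when $d(\bx)<\infty$. All integrands below are nonnegative, so Tonelli's theorem allows either order of integration. To make the statements easy to compare, we keep the notation of \cite{achire}.

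\begin{definition}
For positive functions $g$ and $h$, the relation $g\propto h$ means that $g/h$ lies between two positive constants on the whole domain.
\end{definition}

\begin{definition}
The relation $g(t)\underset{t\to 0^+}{\propto}h(t)$ means that $g(t)/h(t)$ lies between two positive constants for all sufficiently small $t>0$. The relation $g(t)\underset{t\to\infty}{\propto}h(t)$ means the same for all sufficiently large $t$.
\end{definition}

Items i) and ii) of the next result are Theorem 3.4 of \cite{achire}, and item iii) is its sharp form.

\begin{theorem}\label{main}
Let $\pi(\bt)=\pi(\alpha)\pi(\eta)$, where both factors are positive.
\begin{itemize}
\item[i)] If $\pi(\eta)\underset{\eta\to 0^+}{\propto}\eta^{r_0}$ for some $r_0\leq -1$, then the posterior (\ref{post}) is improper for every sample.

\item[ii)] Assume that the $x_i$ are not all equal, that $\pi(\eta)$ is locally integrable on $(0,\infty)$, and that
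\[
\pi(\alpha)\propto\alpha^k,\qquad
\pi(\eta)\underset{\eta\to 0^+}{\propto}\eta^{r_0},\qquad
\pi(\eta)\underset{\eta\to\infty}{\propto}\eta^{r_\infty},
\]
where $k,r_\infty\in\mathbb{R}$ and $r_0>-1$. Then the posterior is proper whenever
\[
n>\max\bigl(2(r_\infty+1),\,k+1\bigr).
\]

\item[iii)] Under the assumptions of ii) on the prior and the data, the posterior is proper if and only if
\begin{equation}\label{sharp}
2n>\max(k+1,\;k+r_\infty+2).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

Local integrability of $\pi(\eta)$ is left implicit in \cite{achire}, where the proof applies a comparison result for continuous functions to the prior. Stating it costs no generality, because it is necessary for the conclusion. Indeed, for fixed $\alpha$ the likelihood has a positive minimum on each compact interval of values of $\eta$. If $\pi(\eta)$ has infinite integral over such an interval, then $d(\bx)=\infty$.

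As in \cite{achire,ramos}, moments are handled by absorbing powers of the parameters into the prior.

\begin{theorem}\label{moments}
Let the prior and the data be as in Theorem \ref{main} ii), and let (\ref{sharp}) hold. For $a,b\in\mathbb{R}$, the posterior moment $E[\alpha^a\eta^b|\bx]$ is finite if and only if
\[
r_0+b>-1\qquad\text{and}\qquad 2n>\max(k+a+1,\;k+r_\infty+a+b+2).
\]
\end{theorem}

\begin{proof}
The product $d(\bx)E[\alpha^a\eta^b|\bx]$ is the normalizing constant for the prior $\alpha^a\eta^b\pi(\bt)$, whose exponents are $k+a$, $r_0+b$ and $r_\infty+b$. Apply item i) of Theorem \ref{main} if $r_0+b\leq -1$, and item iii) otherwise.
\end{proof}

In particular, both posterior means are finite exactly when $2n>\max(k+2,\,k+r_\infty+3)$. This includes the range $n>\max(2(r_\infty+2),\,k+2)$ of \cite[Theorem 3.5]{achire}. That statement also allows $-2<r_0\leq -1$, where the posterior is improper by item i). What remains true for those values is that $\eta\,\pi(\bt)L(\alpha,\eta|\bx)$ is integrable, by item ii) applied to the prior $\eta\,\pi(\bt)$.

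\section{Objective Priors}

We now return to the two priors examined in \cite{achire}.

\subsection{Power prior}

The family of Lauwers et al.\ \cite{lauwers} is
\begin{equation}\label{power}
\pi_1(\alpha,\eta)\propto\alpha^{-1-\epsilon}\eta^{\epsilon-1},\qquad \epsilon\in\mathbb{R}.
\end{equation}
For $\epsilon>0$, Proposition 4.1 of \cite{achire} asserts propriety when $n\geq 2\epsilon$. This restriction on $n$ can be removed.

\begin{proposition}\label{proppower}
Suppose that the $x_i$ are not all equal. The posterior under (\ref{power}) is proper if and only if $\epsilon>0$. In that case, for $a,b\geq 0$, the moment $E[\alpha^a\eta^b|\bx]$ is finite if and only if $a+b<2n$.
\end{proposition}

\begin{proof}
The exponents are $k=-1-\epsilon$ and $r_0=r_\infty=\epsilon-1$. For $\epsilon\leq 0$, item i) of Theorem \ref{main} applies. For $\epsilon>0$, condition (\ref{sharp}) reads $2n>\max(-\epsilon,0)=0$, which always holds. The criterion of Theorem \ref{moments} then becomes $2n>\max(a-\epsilon,\,a+b)=a+b$.
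\end{proof}

\subsection{Jeffreys prior}

Put $\rho=\eta^2/\alpha^2$, and write $\Psi(\rho)/\alpha^2$ for the Fisher information about $\eta$ in one observation. The Jeffreys prior, as computed in \cite[Section 4.2]{achire}, is
\begin{equation}\label{jeff}
\pi_2(\alpha,\eta)\propto\alpha^{-2}\sqrt{(\rho+1)\Psi(\rho)-\rho}.
\end{equation}
Proposition 4.2 of \cite{achire} gives propriety for $n>2$. The comparison used there now covers $n=2$ as well.

\begin{proposition}
If $n\geq 2$ and the $x_i$ are not all equal, then the posterior under (\ref{jeff}) is proper, and $E[\alpha^a\eta^b|\bx]$ is finite for all $a,b\geq 0$ with $a+b<2n$.
\end{proposition}

\begin{proof}
Idier and Collewet \cite{idier} showed that $\Psi(\rho)$ increases to $1$ as $\rho\to\infty$. Hence the square root in (\ref{jeff}) is at most $1$, and $\pi_2$ is bounded by a multiple of the power prior with $\epsilon=1$. Both claims follow from Proposition \ref{proppower}.
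\end{proof}

\section{Conclusions}

The propriety theorem of Achire, Ramos and Ramos follows from one global bound on the likelihood and one rescaling. For the priors it covers, and for data that are not all equal, the behavior of $I_0(y)$ between the bounds $1$ and $e^y$ has no effect on whether the posterior exists. This is why the shorter argument also gives the exact threshold (\ref{sharp}). In practice, two distinct observations already ensure finite posterior means and variances under the Jeffreys prior and under every power prior with $\epsilon>0$.

\appendix

\section{Proof of Theorem \ref{main}}\label{app}

\noindent\textbf{Proof of item i)}
For each fixed $\alpha$, the likelihood (\ref{lik}) has a positive limit as $\eta\to 0^+$, while $\pi(\eta)$ is not integrable near $0$ because $r_0\leq -1$. So $\int_0^\infty\pi(\eta)L(\alpha,\eta|\bx)\,d\eta=\infty$ for every $\alpha$, and integrating against $\pi(\alpha)>0$ gives $d(\bx)=\infty$. \qed

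\medskip
\noindent\textbf{Proof of item ii)}
A sum of squares of nonnegative numbers is at most the square of their sum, so (\ref{series}) gives $I_0(y)\leq(e^{y/2})^2=e^y$ for $y\geq 0$. Hence, for some $c>0$ depending only on $\bx$,
\[
L(\alpha,\eta|\bx)\leq\frac{P}{\alpha^{2n}}\exp\left(-\sum_{i=1}^n\frac{(x_i-\eta)^2}{2\alpha^2}\right)
\leq\frac{P}{\alpha^{2n}}\,e^{-c(1+\eta)^2/\alpha^2}.
\]
Such a $c$ exists because $\sum_i(x_i-\eta)^2/(1+\eta)^2$ is continuous on $[0,\infty)$, tends to $n$ at infinity, and never vanishes, the $x_i$ not being all equal. As $\pi(\alpha)\propto\alpha^k$, it follows that $d(\bx)$ is at most a constant times
\begin{equation}\label{product}
\begin{aligned}
J(c)&=\int_0^\infty\!\!\int_0^\infty\pi(\eta)\,\alpha^{k-2n}e^{-c(1+\eta)^2/\alpha^2}\,d\alpha\,d\eta\\
&=\left(\int_0^\infty t^{k-2n}e^{-c/t^2}\,dt\right)\left(\int_0^\infty\pi(\eta)(1+\eta)^{k+1-2n}\,d\eta\right),
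\end{aligned}
\end{equation}
where we substituted $\alpha=(1+\eta)t$.

Both integrands in the product are positive and integrable on bounded intervals: the first tends to $0$ as $t\to 0^+$, and for the second we use $r_0>-1$ and local integrability. At infinity they have the orders $t^{k-2n}$ and $\eta^{r_\infty+k+1-2n}$. Thus $J(c)$ is finite exactly when both exponents are less than $-1$, which is condition (\ref{sharp}). The hypothesis on $n$ implies this condition, since
\[
k+1<n<2n\qquad\text{and}\qquad (k+1)+(r_\infty+1)<n+\frac n2<2n .
\]
Therefore $d(\bx)<\infty$. \qed

\medskip
This proves the theorem of \cite{achire}. The remaining item shows that the bound above loses nothing.

\medskip
\noindent\textbf{Proof of item iii)}
We have just seen that (\ref{sharp}) is sufficient. For the converse, put $C=\frac12\sum_i(1+x_i^2)$. Since $I_0\geq 1$ by (\ref{series}), and $x_i^2+\eta^2\leq(1+x_i^2)(1+\eta)^2$, we have
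\[
L(\alpha,\eta|\bx)\geq\frac{P}{\alpha^{2n}}\,e^{-C(1+\eta)^2/\alpha^2}.
\]
So $d(\bx)$ is at least a positive constant times $J(C)$. The analysis of (\ref{product}) is valid for every positive value of $c$, and it gives $J(C)=\infty$ when (\ref{sharp}) fails. \qed

\end{document}
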